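\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\jb}{{\bar\jmath}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Cg}{\mathsf C}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{On the Capacity of Classes of Interference Channels with a Cognitive Relay and Unequal Relay Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interference channel with a cognitive relay (IFC-CR), a third transmitter that knows both messages assists two source-destination pairs. Rini, Tuninetti, Devroye and Goldsmith found the capacity region under strong interference conditions that force the relay's links to the two destinations to be equally informative. This paper gives single-letter capacity regions for strictly larger classes of finite-alphabet channels, in which these links may differ. We impose Sato's multi-letter strong interference condition on the two sources only, and reduce it to a single-letter test. Under this condition we find the capacity region if at least one cross link is noisy. If both are noiseless, a case that contains every broadcast channel, we find it when one relay link is more capable than the other or one output is deterministic. We also solve all parallel combinations of four types of sub-channel, and the Gaussian channel with strong interference and a single-antenna out-of-band cognitive relay of arbitrary gains. An example shows that the one-letter version of Sato's condition does not suffice for our capacity formula.
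\end{abstract}

\begin{IEEEkeywords}
Capacity region; Cognitive relay; More capable channel; Parallel channels; Strong interference; Superposition coding.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} cognitive relay is a transmitter that has no message of its own but knows in advance the messages of the sources it serves. Adding one to the two-user interference channel (IFC) gives the IFC-CR. The model contains the IFC, the broadcast channel (BC) and the cognitive interference channel (CIFC), so exact results can be expected only for classes of channels.

The main theorem of Rini, Tuninetti, Devroye and Goldsmith \cite[Thms.~V.1, V.2]{RTDG} says that it is optimal for both destinations to decode both messages if
\begin{equation}\label{eq:old}
I(X_2,X_c;Y_2|X_1)\le I(X_2,X_c;Y_1|X_1),\qquad
I(X_1,X_c;Y_1|X_2)\le I(X_1,X_c;Y_2|X_2)
\end{equation}
for all $P_{X_1}P_{X_2}P_{X_c|X_1,X_2}$. The relay input $X_c$ appears in both inequalities. Holding the sources fixed therefore gives
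\begin{equation}\label{eq:equal}
I(X_c;Y_1|X_1=x_1,X_2=x_2)=I(X_c;Y_2|X_1=x_1,X_2=x_2)
\end{equation}
for every $x_1,x_2$ and every law of $X_c$. The theorem thus stops applying as soon as one destination hears the relay slightly better than the other. We ask what the capacity is when the sources still interfere strongly but \eqref{eq:equal} fails.

\subsection{Past Work}

Achievable regions for the IFC-CR were given in \cite{SE,SVJS,JMGC} and unified in \cite{RTDG}, whose arXiv numbering we use. Farsani \cite{Far} treats strong interference with an additional common message. Dytso \emph{et al.} \cite{DRDT} solve most of the symmetric linear deterministic model, give constant-gap Gaussian results, and review the Gaussian channel without cross links. Those results are complementary to ours. Out-of-band relays that learn the messages over a channel are studied in \cite{SSE,TY}.

For the IFC, Sato \cite{Sato} defined strong interference by $n$-letter inequalities, and Costa and El~Gamal \cite{CEG} showed that $n=1$ suffices. El~Gamal and Costa \cite{EGC} solved a deterministic class in which each destination can recover its interference. Chong and Motani \cite{CM} combined the two kinds of hypothesis. Capacity is also known for the more capable BC \cite{EG}, the semi-deterministic BC \cite{Marton,GP}, products of reversely more capable BCs \cite{GGNY}, and the cognitive-more-capable CIFC \cite{Vaezi}. An equality like \eqref{eq:equal} was noted for the CIFC in \cite{Vaezi2}. When the cross links are noiseless, our problem is close to the BC with message side information, solved in the more capable case in \cite{AOJ} and in the semi-deterministic case in \cite{BW}. There the side information is a prescribed sub-message. Here it is a codeword, which also changes the channel seen by the relay.

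We borrow rate splitting from \cite{HK}, binning from \cite{Marton}, the sum identity and wiretap codes from \cite{CK}, and the use of recoverable interference in a converse from \cite{EGC}. We claim no novelty for the special cases just listed.

\subsection{Paper Main Contributions}

Items 1--4 concern finite alphabets.
\begin{enumerate}
\item \textbf{Matching outer and inner bounds.} Either one of the inequalities in \eqref{eq:old} may be replaced by a noiseless cross link at the corresponding destination. The result extends to parallel combinations of such channels with those of \eqref{eq:old} and of \cite{EGC} (Theorem~\ref{thm:cap}). The BC-type outer bound of \cite{RTDG} is not tight on this class.
\item \textbf{A single-letter form of Sato's condition} in the presence of a cognitive relay (Theorem~\ref{thm:test}).
\item \textbf{Capacity under Sato's condition}, provided that some cross link is noisy, or one relay link is more capable, or one output is deterministic (Theorem~\ref{thm:main}). This strictly extends \cite[Thms.~V.1, V.2]{RTDG}.
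\item \textbf{A limit on further weakening.} Unlike in the IFC, Sato's condition for $n=1$ alone is not enough for our formula (Theorem~\ref{thm:counter}).
\item \textbf{Gaussian capacity} in strong interference with a single-antenna out-of-band relay of arbitrary gains (Theorem~\ref{thm:gauss}).
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:model} defines the channel classes. Sections~\ref{sec:outer} and~\ref{sec:inner} state the bounds, and Section~\ref{sec:cap} the capacity results. Section~\ref{sec:gauss} treats the Gaussian case, Section~\ref{sec:num} works out an example, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Source $j$ sends $X_j^n(W_j)$ and the relay sends $X_c^n(W_1,W_2)$ over a memoryless channel $P_{Y_1,Y_2|X}$, where $X=(X_1,X_2,X_c)$. Destination $j$ estimates $W_j$ from $Y_j^n$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability. Alphabets are finite except in Section~\ref{sec:gauss}, and $\jb=3-j$. The \emph{relay link} to destination $j$ at $(x_1,x_2)$ is the channel from $X_c$ to $Y_j$ with the source inputs held at these values.

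We use three conditions at destination $j$.
\begin{itemize}
\item $(\mathrm S_j)$, \emph{strong interference in the sense of \cite{RTDG}}: for all $P_{X_1}P_{X_2}P_{X_c|X_1,X_2}$,
\[
I(X_\jb,X_c;Y_\jb|X_j)\le I(X_\jb,X_c;Y_j|X_j).
\]
\item $(\mathrm N_j)$, \emph{noiseless cross link}: there is a map $\phi_j$ such that $x_\jb=\phi_j(x_j,y_j)$ whenever $P_{Y_j|X}(y_j|x)>0$. This holds trivially if source $\jb$ is absent. If it fails, we call the cross link noisy.
\item $(\mathrm M_j)$, \emph{Sato's condition on the sources}: for all $n$ and all $P_{X_1^n}P_{X_2^n}P_{X_c^n|X_1^n,X_2^n}$,
\begin{equation}\label{eq:sato}
I(X_\jb^n;Y_\jb^n|X_j^n)\le I(X_\jb^n;Y_j^n|X_j^n).
\end{equation}
\end{itemize}
A constant $X_j$ leaves the law of $(X_\jb,X_c)$ arbitrary. Hence $(\mathrm S_j)$ implies
\begin{equation}\label{eq:cond}
I(X;Y_\jb|A)\le I(X;Y_j|A)\quad\text{if $A\to X\to(Y_1,Y_2)$ and $A$ determines $X_j$.}
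\end{equation}

Call a channel \emph{admissible} if it consists of finitely many independent parallel sub-channels, possibly just one, each assigned one of the following types.
\begin{itemize}
\item Type 0: $(\mathrm S_1)$ and $(\mathrm S_2)$ hold.
\item Type 1: $(\mathrm S_1)$ and $(\mathrm N_2)$ hold.
\item Type 2: $(\mathrm S_2)$ and $(\mathrm N_1)$ hold.
\item Type 3: $X_c$ is constant, and there are functions $V_j=v_j(X_j)$ such that, for $j=1,2$, the law of $Y_j$ depends on $X$ only through $(X_j,V_\jb)$, and $V_\jb$ is a function of $(X_j,Y_j)$.
\end{itemize}
In types 0, 1 and 2 we put $V_j=X_j$. As an example of type 1, let $P_{Y_1|X}$ be arbitrary and let $Y_2$ consist of $X_1$ and any noisy version of $(X_1,Y_1)$.

For each sub-channel separately, choose a distribution
\begin{equation}\label{eq:dist}
P_QP_{X_1|Q}P_{X_2|Q}P_{U,X_c|X_1,X_2,Q},
\end{equation}
with $U=X_c$ in type 0 and $U$ constant in type 3. Let $K=(V_1,V_2,U)$. Let $D_j=K$ in type $\jb$, and $D_j=(K,X_j,X_c)$ in the other types. Thus $K$ is a common layer and $D_j$ is the signal that destination $j$ decodes. With sums taken over the sub-channels, define
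\begin{equation}\label{eq:terms}
\begin{aligned}
a_j&=\sum I(D_j;Y_j|V_\jb,Q),& s_j&=\sum I(D_j;Y_j|Q),\\
c_j&=\sum I(D_j;Y_j|V_j,Q),& p_j&=\sum I(D_j;Y_j|K,Q).
\end{aligned}
\end{equation}
For fixed $(q,x_1,x_2)$, these terms depend on $P_{U,X_c}$ only through $P_{X_c}$, $H(Y_1|U)$ and $H(Y_2|U)$. By the support lemma \cite[App.~C]{NIT} and Carath\'eodory's theorem, $|\mathcal U|\le|\mathcal X_c|+1$ and $|\mathcal Q|\le9$ suffice in each sub-channel. The set of vectors \eqref{eq:terms} is therefore compact.

\section{Outer Bounds}\label{sec:outer}

\begin{thm}[Outer bound for admissible channels]\label{thm:outer}
Let $(R_1,R_2)$ lie in the capacity region of an admissible channel. Then there are distributions \eqref{eq:dist} and numbers $t_j\in[0,R_j]$ such that, for $j=1,2$ and with $\mu_j=\min\{s_j,c_j+t_j\}$,
\begin{equation}\label{eq:outer}
R_j\le a_j,\qquad R_j+t_\jb\le\mu_j,\qquad R_1+R_2\le\mu_j+p_\jb .
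\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:outer}.\end{IEEEproof}

The number $t_j$ measures the part of $W_j$ that the other destination cannot avoid receiving. It is defined for an arbitrary code and takes the place of the rate of a common sub-message.

\begin{thm}[Semi-deterministic outer bound]\label{thm:outersd}
Suppose that $(\mathrm N_1)$ and $(\mathrm N_2)$ hold and that $Y_1$ is a function of $X$. Then the capacity region is contained in the set $\Rc_{\rm sd}$ of pairs $(r_1+\rho_1,r_2+\rho_2)$, with all four summands nonnegative, such that
\begin{gather}
r_1\le I(K;Y_j|X_2,Q),\quad r_2\le I(K;Y_j|X_1,Q),\quad r_1+r_2\le I(K;Y_j|Q),\qquad j=1,2,\label{eq:sd1}\\
\rho_1\le H(Y_1|K,Q),\quad \rho_2\le I(T;Y_2|K,Q),\quad \rho_1+\rho_2\le I(T;Y_2|K,Q)+H(Y_1|T,K,Q)\label{eq:sd2}
\end{gather}
for some $P_QP_{X_1|Q}P_{X_2|Q}P_{U,T,X_c|X_1,X_2,Q}$, where $K=(X_1,X_2,U)$. One may take $|\mathcal T|\le|\mathcal X_c|+1$, $|\mathcal U|\le|\mathcal X_c|+3$ and $|\mathcal Q|\le10$.
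\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:sd}.\end{IEEEproof}

\section{Inner Bounds}\label{sec:inner}

The schemes we need are instances of the general scheme of \cite[Thm.~IV.1]{RTDG}. For an admissible channel, let $\Rc$ be the set of pairs $(R_1,R_2)$ such that, for some distributions \eqref{eq:dist} and some $r_j\in[0,R_j]$,
\begin{equation}\label{eq:inner}
R_j-r_j\le p_j,\qquad R_j\le a_j,\qquad R_j-r_j+r_\jb\le c_j,\qquad R_j+r_\jb\le s_j,\qquad j=1,2.
\end{equation}

\begin{thm}[Achievability]\label{thm:inner}
For an admissible channel, $\Rc$ is achievable, and the constraint involving $c_j$ may be omitted when $r_j=R_j$. If $Y_1$ is a function of $X$, then $\Rc_{\rm sd}$ is achievable.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:inner}.\end{IEEEproof}

\section{Capacity with Unequal Relay Links}\label{sec:cap}

\subsection{Admissible and Semi-deterministic Channels}

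\begin{thm}[Capacity]\label{thm:cap}
The capacity region of an admissible channel is $\Rc$. Under the hypotheses of Theorem~\ref{thm:outersd}, the capacity region is $\Rc_{\rm sd}$.
\end{thm}
\begin{IEEEproof}
Given \eqref{eq:outer}, put $r_j=\max\{t_j,R_j-p_j\}\in[0,R_j]$. Then $R_j-r_j\le p_j$ and
\[
R_j+r_\jb=\max\{R_j+t_\jb,\;R_1+R_2-p_\jb\}\le\mu_j\le\min\{s_j,c_j+r_j\}.
\]
So \eqref{eq:inner} holds. Both claims now follow from Theorems~\ref{thm:outer}--\ref{thm:inner}.
\end{IEEEproof}

\begin{cor}[Relay stronger at destination 1]\label{cor:one}
If every sub-channel is of type 0 or 1, the capacity region is the union over \eqref{eq:dist} of the nonnegative pairs with
\begin{equation}\label{eq:five}
R_1\le a_1,\quad R_2\le a_2,\quad R_1+R_2\le\min\{s_1,s_2+p_1\},\quad R_1+2R_2\le s_2+c_1 .
\end{equation}
For a single channel of type 1 these bounds read
\begin{equation}\label{eq:explicit}
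\begin{aligned}
R_1&\le I(X_1,X_c;Y_1|X_2,Q),\\
R_2&\le I(U,X_2;Y_2|X_1,Q),\\
R_1+R_2&\le I(X_1,X_2,X_c;Y_1|Q),\\
R_1+R_2&\le I(U,X_1,X_2;Y_2|Q)+I(X_c;Y_1|U,X_1,X_2,Q),\\
R_1+2R_2&\le I(U,X_1,X_2;Y_2|Q)+I(X_2,X_c;Y_1|X_1,Q).
\end{aligned}
\end{equation}
\end{cor}
\begin{IEEEproof}
Here $p_2=0$, so \eqref{eq:inner} forces $r_2=R_2$, and adding its inequalities gives \eqref{eq:five}. Conversely, assume \eqref{eq:five}. We have $a_2\le s_2$, and $a_2\le c_1$ by $(\mathrm S_1)$. Put $r_2=R_2$ and $r_1=\min\{R_1,s_2-R_2\}\ge0$. Then $R_1-r_1=(R_1+R_2-s_2)^+\le p_1$, and $R_1-r_1+R_2=\max\{R_2,R_1+2R_2-s_2\}\le c_1$. The constraints involving $a_j$ and $s_j$ hold, and the one involving $c_2$ may be omitted.
\end{IEEEproof}

\subsection{Strong Interference in the Sense of Sato}

One link is \emph{less noisy} than another with the same input $X_c$ if it carries at least as much information about every $A$, for every $P_{A,X_c}$. It is \emph{more capable} if this holds for $A=X_c$.

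\begin{thm}[Single-letter form of Sato's condition]\label{thm:test}
Condition $(\mathrm M_j)$ holds if and only if at least one of the following is true:
\begin{enumerate}
\item[(a)] $(\mathrm N_j)$ holds;
\item[(b)] \eqref{eq:sato} holds for $n=1$, and at every $(x_1,x_2)$ the relay link to destination $j$ is less noisy than the one to destination $\jb$.
\end{enumerate}
Moreover, (b) implies $(\mathrm S_j)$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:test}.\end{IEEEproof}

\begin{thm}[Capacity under Sato's condition]\label{thm:main}
Let a finite-alphabet IFC-CR satisfy $(\mathrm M_1)$ and $(\mathrm M_2)$. Up to exchanging the users, its capacity region is given by
\begin{enumerate}
\item[(i)] Corollary~\ref{cor:one}, if at least one cross link is noisy;
\item[(ii)] Corollary~\ref{cor:one}, if both cross links are noiseless and the same destination has the more capable relay link at every $(x_1,x_2)$;
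\item[(iii)] $\Rc_{\rm sd}$, if both cross links are noiseless and one output is a function of $X$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Theorem~\ref{thm:test}, each destination $j$ satisfies $(\mathrm S_j)$ or $(\mathrm N_j)$. In (i), say $(\mathrm N_1)$ fails. Then $(\mathrm S_1)$ holds and the channel is of type 0 or 1. In (ii), say destination 1 has the more capable link. By $(\mathrm N_1)$,
\[
I(X_2,X_c;Y_1|X_1)=H(X_2|X_1)+I(X_c;Y_1|X_1,X_2)\ge I(X_2,X_c;Y_2|X_1),
\]
so the channel is of type 1. Case (iii) is part of Theorem~\ref{thm:cap}.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:main} contains \cite[Thms.~V.1, V.2]{RTDG}. The first of these assumes $(\mathrm S_1)$ and $I(X;Y_1)\le I(X;Y_2)$ for all $P_{X_1}P_{X_2}P_{X_c|X_1,X_2}$. A constant $X_2$ then gives $(\mathrm S_2)$, so both theorems concern type 0. For type 0, \eqref{eq:equal} and the identity $I(A;Y_j)=I(X_c;Y_j)-I(X_c;Y_j|A)$ show that each relay link is less noisy than the other. Subtracting \eqref{eq:equal} from \eqref{eq:old} gives \eqref{eq:sato} for $n=1$. So $(\mathrm M_1)$ and $(\mathrm M_2)$ hold, and (i) or (ii) applies. Since $p_1=0$ and $a_2\le c_1$ in type 0, \eqref{eq:five} becomes the region of \cite{RTDG}. Section~\ref{sec:num} shows that the inclusion is strict.
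\end{rem}

\begin{rem}
If both sources are present and all transition probabilities are positive, Theorem~\ref{thm:test} shows that $(\mathrm M_1)$ and $(\mathrm M_2)$ together are equivalent to \eqref{eq:old}. The new channels of that kind come from Theorem~\ref{thm:cap}. An example is a noisy IFC in strong interference, in parallel with noisy more capable BCs from the relay that favor different destinations.
\end{rem}

In view of \cite{CEG}, one might hope that $(\mathrm S_1)$ and the case $n=1$ of \eqref{eq:sato} already give \eqref{eq:explicit}. This is false, even when the cross link is almost noiseless.

\begin{thm}[One letter is not enough]\label{thm:counter}
Let $0<\eta\le1/4$, let $X_2$ be constant, and let $X_1,X_c\in\{0,1\}$. With probability $\eta(1+X_c)$ both outputs are erased. Otherwise $Y_1=(X_1,X_c)$ and $Y_2=X_1$. This channel satisfies $(\mathrm S_1)$, and \eqref{eq:sato} for $n=1$ and $j=1,2$. Yet some achievable pair lies outside the union of the regions \eqref{eq:explicit}.
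\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:counter}.\end{IEEEproof}

\section{The Gaussian Case}\label{sec:gauss}

Let the relay have its own band, so that destination $j$ observes
\[
Y_j'=h_{j1}X_1+h_{j2}X_2+Z_j',\qquad Y_j''=g_jX_c+Z_j''.
\]
The noises are independent, circularly symmetric complex Gaussian, and of unit variance. Each input has average power at most one. Label the users so that $|g_1|\ge|g_2|$, and put $\Cg(x)=\log(1+x)$. Equality \eqref{eq:equal} would require $|g_1|=|g_2|$.

\begin{thm}[Out-of-band relay]\label{thm:gauss}
If $|h_{12}|\ge|h_{22}|$ and $|h_{21}|\ge|h_{11}|$, the capacity region is the union over $\alpha\in[0,1]$ of the nonnegative pairs with
\begin{align*}
R_1&\le\Cg(|h_{11}|^2)+\Cg(|g_1|^2),&
R_1+R_2&\le\Cg(|h_{11}|^2+|h_{12}|^2)+\Cg(|g_1|^2),\\
R_2&\le\Cg(|h_{22}|^2)+b_\alpha,&
R_1+R_2&\le\Cg(|h_{21}|^2+|h_{22}|^2)+b_\alpha+\Cg(\alpha|g_1|^2),
\end{align*}
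where $b_\alpha=\Cg(|g_2|^2)-\Cg(\alpha|g_2|^2)$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:gauss}.\end{IEEEproof}

\begin{rem}
We make no capacity claim for an in-band Gaussian relay. The in-band statement \cite[Thm.~VI.4]{RTDG} tests \eqref{eq:old} only on full-power Gaussian inputs, which is not sufficient. Let the direct and relay gains be $h>0$ and both cross gains be $2h$. That test is passed, and the stated sum capacity is $\log h^2+O(1)$. Now neutralize the interference as in \cite{DRDT}: take independent unit-power Gaussian codewords $A_1,A_2$, and send $X_c=(A_1+A_2)/\sqrt2$ and $X_j=-A_j/\sqrt8$. Destination $j$ receives $hA_j/\sqrt8$ plus noise, so the sum rate $2\Cg(h^2/8)$ is achievable.
\end{rem}

\section{Numerical Evaluations}\label{sec:num}

Let $X_1,X_2\in\{0,1\}$ and $X_c\in\{0,1\}^3$, and let
\[
Y_1=(X_1\oplus X_2,\;X_c),\qquad Y_2=(X_1,X_2,\;E),
\]
where $E$ equals $X_c$ with probability $1/3$ and is erased otherwise. This channel falls under Theorem~\ref{thm:main}(ii) and violates \eqref{eq:equal}.

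To evaluate its capacity, view it as a type 0 channel without a relay in parallel with a type 1 channel without sources. Write $p_1=H(X_c|U,Q)=3-3\theta$ bits, with $\theta\in[0,1]$. Then $I(U;E|Q)=I(U;X_c|Q)/3\le\theta$. Hence $a_1,s_1,c_1\le4$, $a_2\le1+\theta$ and $s_2\le2+\theta$. Uniform inputs, with $U$ an erased version of $X_c$, give equality throughout. The union of \eqref{eq:five} over $\theta$ is
\[
R_2\le2,\qquad R_1+R_2\le4,\qquad R_1+3R_2\le7.
\]
Its corner $(5/2,3/2)$ cannot be reached by decoding both messages at both destinations, which requires $R_1+R_2\le3$.

The outer bound \cite[Thm.~III.2]{RTDG} is loose here. In its notation, take $X_1,X_2$ and $F_1,F_2\in\{0,1\}^3$ independent and uniform, $U_j=(X_j,F_j)$, $X_c=F_1\oplus F_2$ and $V=(X_1,U_2)$. Its six right-hand sides are $4,2,4,2,5,4$. It therefore admits $(2,2)$, for which $R_1+3R_2=8$.

\section{Conclusion and Future Work}\label{sec:end}

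On admissible channels, unequal relay links are handled optimally by superposing a private layer for the destination that hears the relay better. Under Sato's condition one case is left open: both cross links are noiseless, the relay links are not ordered by capability, and neither output is deterministic. It contains every BC that is neither more capable nor semi-deterministic. The capacity under the one-letter condition is also left open, and Theorem~\ref{thm:counter} shows that it needs a different scheme.

\begin{thebibliography}{99}
\bibitem{RTDG} S. Rini, D. Tuninetti, N. Devroye and A. Goldsmith, ``On the capacity of the interference channel with a cognitive relay,'' arXiv:1107.4600, 2011; \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{SE} O. Sahin and E. Erkip, ``On achievable rates for interference relay channel with interference cancellation,'' \emph{Proc. Asilomar Conf.}, 2007.
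\bibitem{SVJS} S. Sridharan, S. Vishwanath, S. A. Jafar and S. Shamai, ``On the capacity of cognitive relay assisted Gaussian interference channel,'' \emph{Proc. IEEE ISIT}, 2008.
\bibitem{JMGC} J. Jiang, I. Mari\'c, A. Goldsmith and S. Cui, ``Achievable rate regions for broadcast channels with cognitive relays,'' \emph{Proc. IEEE ITW}, 2009.
\bibitem{Far} R. K. Farsani, ``Fundamental limits of communications in interference networks, Part III: Information flow in strong interference regime,'' arXiv:1207.3035.
\bibitem{DRDT} A. Dytso, S. Rini, N. Devroye and D. Tuninetti, ``On the capacity region of the two-user interference channel with a cognitive relay,'' arXiv:1409.2370.
\bibitem{SSE} O. Sahin, O. Simeone and E. Erkip, ``Interference channel with an out-of-band relay,'' arXiv:1007.0267.
\bibitem{TY} Y. Tian and A. Yener, ``Symmetric capacity of the Gaussian interference channel with an out-of-band relay to within 1.15 bits,'' arXiv:1010.6290.
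\bibitem{Sato} H. Sato, ``On the capacity region of a discrete two-user channel for strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{CEG} M. Costa and A. El Gamal, ``The capacity region of the discrete memoryless interference channel with strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, 1987.
\bibitem{EGC} A. El Gamal and M. Costa, ``The capacity region of a class of deterministic interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{CM} H.-F. Chong and M. Motani, ``The capacity region of a class of semideterministic interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{EG} A. El Gamal, ``The capacity of a class of broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
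\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Capacity of a broadcast channel with one deterministic component,'' \emph{Probl. Inf. Transm.}, vol.~16, 1980.
\bibitem{GGNY} Y. Geng, A. Gohari, C. Nair and Y. Yu, ``The capacity region of classes of product broadcast channels,'' arXiv:1105.5438.
\bibitem{Vaezi} M. Vaezi, ``The capacity of more capable cognitive interference channels,'' arXiv:1207.2094.
\bibitem{Vaezi2} M. Vaezi, ``Comments on `New inner and outer bounds for the memoryless cognitive interference channel and some new capacity results','' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{AOJ} B. Asadi, L. Ong and S. J. Johnson, ``A unified scheme for two-receiver broadcast channels with receiver message side information,'' arXiv:1504.00082.
\bibitem{BW} A. Bracher and M. Wigger, ``Feedback and partial message side-information on the semideterministic broadcast channel,'' arXiv:1508.01880.
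\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{NIT} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{Nair} C. Nair, ``A note on outer bounds for broadcast channel,'' arXiv:1101.0640.
\bibitem{Berg} P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

Fix a code of length $n$ and rates $R_1,R_2$. A \emph{letter} $\ell$ is a pair consisting of a sub-channel and a time. Write $\bX$ and $\bY_j$ for the inputs and outputs at all letters, and $\bY_j(L)$ for the outputs at the letters in a set $L$. By Fano's inequality, $H(W_j|\bY_j)\le n\epsilon$, where $\epsilon\to0$ along a sequence of codes with vanishing error.

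We use two consequences of memorylessness. First, if $A\to X_\ell\to Y_{j\ell}$ and $A$ determines $C$, then $I(X_\ell;Y_{j\ell}|A)\le I(X_\ell;Y_{j\ell}|C)$. With the chain rule this gives
\begin{equation}\label{eq:F1}
I(\bX;\bY_j(L)|E)\le\sum_{\ell\in L}I(X_\ell;Y_{j\ell}|C_\ell)
\end{equation}
whenever $E$ is a function of the messages and of the outputs outside $L$, and $E$ determines each $C_\ell$.

Second, order $L$ and let $B$ be a function of the messages. Let $A_\ell$ consist of $B$, the outputs $Y_1$ at the earlier letters of $L$, and the outputs $Y_2$ at the later letters of $L$. Replacing $Y_2$ by $Y_1$ one letter at a time gives the telescoping form of the sum identity,
\begin{equation}\label{eq:F2}
I(\bX;\bY_2(L)|B)-I(\bX;\bY_1(L)|B)=\sum_{\ell\in L}\big[I(X_\ell;Y_{2\ell}|A_\ell)-I(X_\ell;Y_{1\ell}|A_\ell)\big].
\end{equation}

\emph{Step 1: the numbers $t_j$.} Let $L_j$ be the set of letters of types 0 and $j$. Its complement $L_j^c$ consists of the letters of types $\jb$ and 3. The vector $G_\jb=(V_{\jb\ell})_{\ell\in L_j^c}$ is a function of $W_\jb$. By the definition of those two types, it is also a function of $(W_j,\bY_j)$. Define
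\[
nt_\jb=H(G_\jb)+I(\bX;\bY_j(L_j)|W_j,G_\jb).
\]
The last term is at most $H(W_\jb|G_\jb)$, so $0\le t_\jb\le R_\jb$.

\emph{Step 2: the distribution.} Let $B=(W_1,G_2)$. Order all the letters with those of $L_1$ first, and define $A_\ell$ as in \eqref{eq:F2}. Then $A_\ell\to X_\ell\to(Y_{1\ell},Y_{2\ell})$. Moreover $A_\ell$ determines $X_{1\ell}$, and it determines $V_{2\ell}$ if $\ell\in L_1^c$.

In each sub-channel let $Q$ be a uniformly random time and $X$ the input at that time. Then $X_1$ and $X_2$ are independent given $Q$. In a sub-channel of type 2, let $U$ be $A_\ell$ at time $Q$. In one of type 1, define $U$ by the same construction with the users exchanged. The two constructions concern disjoint sub-channels, so together they give one choice of \eqref{eq:dist}. By symmetry it suffices to treat $j=1$.

Put $\Lambda=\sum_{\ell\in L_1^c}I(X_\ell;Y_{1\ell}|A_\ell)$. Then
\begin{equation}\label{eq:ident}
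\sum_\ell I(X_\ell;Y_{1\ell}|C_\ell)-\Lambda=
\begin{cases}ns_1&\text{for constant }C_\ell,\\ nc_1&\text{for }C_\ell=V_{1\ell},\\ na_1&\text{for }C_\ell=V_{2\ell}.\end{cases}
\end{equation}
Indeed, a letter of type 2 contributes $I(A_\ell;Y_{1\ell}|C_\ell)$ to both sides. In the other types $I(D_1;Y_1|C,Q)=I(X;Y_1|C,Q)$, and a letter of type 3 contributes nothing to $\Lambda$ because $A_\ell$ determines $(X_{1\ell},V_{2\ell})$. Since $L_1$ comes first in the order, we also have
\begin{equation}\label{eq:lam}
I(\bX;\bY_1(L_1^c)|B,\bY_1(L_1))=\sum_{\ell\in L_1^c}I\big(X_\ell;Y_{1\ell}\,\big|\,B,(Y_{1\ell'})_{\ell'<\ell}\big)\ge\Lambda .
\end{equation}

\emph{Step 3: the single rate.} By independence of the messages, then \eqref{eq:lam}, then \eqref{eq:F1} and \eqref{eq:ident},
\begin{align*}
n(R_1-\epsilon)&\le I(W_1;\bY_1(L_1)|G_2)+I(W_1;\bY_1(L_1^c)|G_2,\bY_1(L_1))\\
&\le I(\bX;\bY_1(L_1)|W_2)+I(\bX;\bY_1(L_1^c)|G_2,\bY_1(L_1))-\Lambda\le na_1 .
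\end{align*}

\emph{Step 4: two bounds in terms of $\Gamma=I(\bX;\bY_1)-\Lambda$.} Since $(W_1,\bY_1)$ determines $B$,
\begin{equation}\label{eq:B}
I(B;\bY_1)\ge nR_1+H(G_2)-n\epsilon .
\end{equation}
Expand $I(\bX;\bY_1)=I(B;\bY_1)+I(\bX;\bY_1(L_1)|B)+I(\bX;\bY_1(L_1^c)|B,\bY_1(L_1))$. By \eqref{eq:lam} and \eqref{eq:B},
\[
n(R_1+t_2-\epsilon)\le\Gamma .
\]
Next apply \eqref{eq:F2} to all the letters. The terms with $\ell\in L_1$ are nonpositive by \eqref{eq:cond}. The terms $I(X_\ell;Y_{2\ell}|A_\ell)$ with $\ell\in L_1^c$ sum to at most $np_2$: in type 2 they are the terms that define $np_2$, and in type 3 they are at most $I(X_\ell;Y_{2\ell}|V_{1\ell},V_{2\ell})$. Hence
\[
nR_2-H(G_2)-n\epsilon=H(W_2|B)-n\epsilon\le I(\bX;\bY_2|B)\le I(\bX;\bY_1|B)-\Lambda+np_2 .
\]
Adding \eqref{eq:B} gives $n(R_1+R_2-2\epsilon)\le\Gamma+np_2$.

\emph{Step 5: $\Gamma\le n\mu_1$.} The bound $\Gamma\le ns_1$ follows from \eqref{eq:F1} and \eqref{eq:ident}. For the other bound we split the letters according to $L_2$:
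\begin{align*}
I(\bX;\bY_1)\le{}& H(G_1)+I(W_1;\bY_1(L_2)|G_1)\\
&+I(\bX;\bY_1(L_2)|W_1)+I(\bX;\bY_1(L_2^c)|G_1,\bY_1(L_2)).
\end{align*}
By \eqref{eq:F1} and \eqref{eq:ident}, the second line is at most $nc_1+\Lambda$. Also
\[
I(W_1;\bY_1(L_2)|G_1)\le I(\bX;\bY_1(L_2)|W_2,G_1)\le I(\bX;\bY_2(L_2)|W_2,G_1)=nt_1-H(G_1).
\]
The first inequality uses independence of the messages. The second is \eqref{eq:F2} on $L_2$, conditioned on $(W_2,G_1)$, where every term is nonnegative by $(\mathrm S_2)$ and \eqref{eq:cond}. Thus $\Gamma\le n(c_1+t_1)$.

We have proved \eqref{eq:outer} up to an additive $2\epsilon$. By compactness, the vectors \eqref{eq:terms} and $(t_1,t_2)$ converge along a subsequence of codes, and the limit satisfies \eqref{eq:outer}. For the same reason the set described by the theorem is closed.

\section{Proof of Theorem~\ref{thm:outersd}}\label{app:sd}

For the cardinality bounds, apply the support lemma first to $T$ given $(K,Q)$, preserving $P_{X_c}$ and both $H(Y_j|T)$. Then apply it to $U$ given $(X_1,X_2,Q)$, preserving $P_{X_c}$, both $H(Y_j|U)$ and both $H(Y_j|T,U)$. Finally apply Carath\'eodory's theorem to the nine right-hand sides. These therefore range over a compact set.

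We adapt the usual BC converse (see \cite{Nair}), with $S=(X_1^n,X_2^n)$ in the role of a common message. By Fano's inequality and $(\mathrm N_j)$, $H(W_j,S|Y_j^n)\le n\epsilon$. Put $nt_j=H(X_j^n)$ and $\sigma_j=R_j-t_j$. Then $n\sigma_j=H(W_j|S)=H(W_j|S,W_\jb)$. Let $U_i=(S,Y_1^{i-1},Y_{2,i+1}^n)$ and $T=W_2$. By the sum identity we may define
\[
n\omega=\sum_iI(Y_{2,i+1}^n;Y_{1i}|S,Y_1^{i-1})=\sum_iI(Y_1^{i-1};Y_{2i}|S,Y_{2,i+1}^n).
\]
Define $\omega'\ge0$ in the same way, with $W_2$ added to the conditioning.

Let $E^n$ be a constant, $X_1^n$ or $X_2^n$. The chain rule, taken forward for $j=1$ and backward for $j=2$, gives
\begin{equation}\label{eq:cloud}
H(S|E^n)+n\omega-n\epsilon\le I(S;Y_j^n|E^n)+n\omega\le\sum_iI(U_i;Y_{ji}|E_i).
\end{equation}
In the three cases $H(S|E^n)/n$ equals $t_1+t_2$, $t_2$ and $t_1$. The same expansions give
\begin{align*}
n(\sigma_1-\epsilon)&\le H(Y_1^n|S)=\textstyle\sum_iH(Y_{1i}|U_i)+n\omega,\\
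n(\sigma_1-\epsilon)&\le H(Y_1^n|S,W_2)=\textstyle\sum_iH(Y_{1i}|T,U_i)+n\omega',\\
n(\sigma_2-\epsilon)&\le I(W_2;Y_2^n|S)=\textstyle\sum_iI(T;Y_{2i}|U_i)+n\omega-n\omega'.
\end{align*}
Let $Q$ be a uniformly random time, put $U=U_Q$, and pass to the limit along a subsequence. Denote the right-hand sides in \eqref{eq:sd2} by $\beta_1,\beta_2,\gamma$, and note that $\gamma\le\beta_1+\beta_2$. We obtain $\sigma_j\le\beta_j+\omega$ and $\sigma_1+\sigma_2\le\gamma+\omega$.

Lower each $\sigma_j$ to $\min\{\sigma_j,\beta_j\}$. If the sum still exceeds $\gamma$, lower them further until it equals $\gamma$. The resulting $(\rho_1,\rho_2)$ satisfies \eqref{eq:sd2}. The total amount removed is one of $0$, $\sigma_j-\beta_j$, $\sigma_1+\sigma_2-\beta_1-\beta_2$ and $\sigma_1+\sigma_2-\gamma$, so it is at most $\omega$. By \eqref{eq:cloud}, the numbers $r_j=t_j+\sigma_j-\rho_j$ satisfy \eqref{eq:sd1}.

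\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}

Split $W_j$ into $m_j$ of rate $r_j$ and $l_j$ of rate $R_j-r_j$. Generate the following words memorylessly, independently in each sub-channel but with the same indices. Draw $Q^n$, then $V_j^n(m_j)$ from $P_{V_j|Q}$, and then $U^n(m_1,m_2)$ from $P_{U|V_1,V_2,Q}$. In type $j\in\{1,2\}$, draw $X_c^n(m_1,m_2,l_j)$ from $P_{X_c|K,Q}$. In type 3, draw $X_j^n(m_j,l_j)$ from $P_{X_j|V_j,Q}$. Each source's input depends on its own message only, and $D_j^n$ is indexed by $(m_1,m_2,l_j)$.

Destination $j$ looks for the unique $(m_j,l_j)$ such that, for some $m_\jb$, the triple $(Q^n,D_j^n,Y_j^n)$ is typical in every sub-channel. The true indices pass with probability tending to one. The false candidates fall into four groups:
\[
\begin{array}{ccc|c|c|c}
m_j&m_\jb&l_j&\text{shared words}&\text{rate of the group}&\text{exponent}\\\hline
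\text{right}&\text{right}&\text{wrong}&K,Q&R_j-r_j&p_j\\
\text{wrong}&\text{right}&\text{any}&V_\jb,Q&R_j&a_j\\
\text{right}&\text{wrong}&\text{wrong}&V_j,Q&R_j-r_j+r_\jb&c_j\\
\text{wrong}&\text{wrong}&\text{any}&Q&R_j+r_\jb&s_j
\end{array}
\]
In each group the candidate is independent of $Y_j^n$ given the shared words. By the joint typicality lemma and the union bound \cite[Chs.~2, 3]{NIT}, the group causes vanishing error if its rate is below its exponent. Multiply all rates in \eqref{eq:inner} by a factor slightly less than one. Then each group is empty or satisfies the strict inequality. The third group is empty when $r_j=R_j$.

For $\Rc_{\rm sd}$, generate $K^n(m_1,m_2)$ in the same way. By \eqref{eq:sd1}, both destinations can decode $(m_1,m_2)$. Over each $K^n$ the relay uses Marton's code \cite{Marton}, \cite[Ch.~8]{NIT}, with auxiliary variables $Y_1$ and $T$. It finds a jointly typical pair in the two message bins and generates its input from $P_{X_c|Y_1,T,K,Q}$. This is allowed because $Y_1$ is a function of $X$. The code carries any $\rho_1\le H(Y_1|K,Q)$ and $\rho_2\le I(T;Y_2|K,Q)$ whose sum is at most the sum of these two bounds minus $I(T;Y_1|K,Q)$. This is \eqref{eq:sd2}.

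\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

Take $j=2$. The identity $I(X_1,X_c;Y|X_2)=I(X_1;Y|X_2)+I(X_c;Y|X_1,X_2)$ shows that (b) implies $(\mathrm S_2)$.

\emph{Sufficiency.} Under (a), the right side of \eqref{eq:sato} is $H(X_1^n|X_2^n)$, so the inequality holds. Under (b), put $A_i=(X_2^n,Y_1^{i-1},Y_{2,i+1}^n)$. Telescoping as in \eqref{eq:F2} writes the right side of \eqref{eq:sato} minus the left side as
\[
\sum_i\big[I(X_{1i};Y_{2i}|A_i)-I(X_{1i};Y_{1i}|A_i)\big]+\sum_i\big[I(X_1^n;Y_{2i}|X_{1i},A_i)-I(X_1^n;Y_{1i}|X_{1i},A_i)\big].
\]
Since $A_i$ fixes $X_{2i}$, the first sum is nonnegative by the case $n=1$. The second is nonnegative by the less noisy property.

\emph{Necessity.} Assume $(\mathrm M_2)$, and suppose that both (a) and the less noisy property fail. Then at some $(x_1^*,x_2^*)$ there is a $P_{A,X_c}$ with $I(A;Y_1)>I(A;Y_2)$. The wiretap theorem \cite{CK} gives $R>0$ and randomized encoders of length $m$ for a uniform message $M$ of $\lfloor mR\rfloor$ bits, such that $M$ is decodable from $Y_1^m$ with vanishing error and $I(M;Y_2^m)=o(m)$. The bits $M_b$ are independent, so $\sum_bI(M_b;Y_2^m)\le I(M;Y_2^m)$. Hence some bit $F$ of $M$ has $I(F;Y_2^m)\to0$ and $I(F;Y_1^m)\to1$.

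Since (a) fails, there are inputs $(x_1,x_2,x_c)$ and $(x_1',x_2,x_c')$ with $x_1\ne x_1'$ that can produce the same value of $Y_2$. At time 0 send the first or the second according to $F$. Then $I(F;Y_{2,0})=\kappa<1$, and $\kappa$ does not depend on $m$. At times $1,\dots,m$ the sources send $(x_1^*,x_2^*)$ and the relay sends the wiretap codeword.

Over these $m+1$ uses, the word of source 2 is constant and the word of source 1 is a one-to-one function of $F$. The left side of \eqref{eq:sato} therefore tends to 1. The two parts of the output are independent given $F$, so the right side is at most $\kappa+o(1)$. This contradicts $(\mathrm M_2)$.

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

We use nats. Since $Y_2$ is a function of $Y_1$, $(\mathrm S_1)$ holds. Since also $I(X_1;Y_1|Y_2)=0$, we have $I(X_1;Y_1)=I(X_1;Y_2)$. This is \eqref{eq:sato} for $n=1$ and $j=2$. For $j=1$ both sides vanish.

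\emph{A bound on \eqref{eq:explicit}.} Fix $X_1$ and let $p=\Pr[X_c=1]$. Put $f_0(p)=(1-\eta)(1-p)$ and $f_1(p)=(1-2\eta)p$. The probability of no erasure is $\pi=f_0+f_1=1-\eta(1+p)\ge1/2$. Then
\[
-\frac{d^2H(Y_1)}{dp^2}\ge\frac{1-\eta}{1-p}+\frac{1-2\eta}{p}\ge2,\qquad
-\frac{d^2H(Y_2)}{dp^2}=\frac{\eta}{(1+p)\pi}\le\frac12 .
\]
So $H(Y_1)-2H(Y_2)$ is concave in $p$, which gives $2I(U;Y_2|X_1,Q)\le I(U;Y_1|X_1,Q)$. Let $C_1=\max_{P_X}I(X;Y_1)$. Adding the second and fourth lines of \eqref{eq:explicit} gives
\[
R_1+2R_2\le I(X_1;Y_2|Q)+2I(U;Y_2|X_1,Q)+I(X_c;Y_1|U,X_1,Q)\le C_1 .
\]

\emph{A scheme that exceeds it.} By symmetry and concavity, $C_1$ is attained with $X_1$ uniform and independent of $X_c\sim\mathrm{Bernoulli}(p^*)$. Let $q$ be the resulting law of $Y_1$. The optimality conditions for capacity say that $D(P_{Y_1|X=x}\|q)\le C_1$, with equality on the support of the input. Each input has an output symbol of its own, so $0<p^*<1$ and equality holds for all $x$. Thus every input of length $k$ satisfies
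\[
I(X^k;Y_1^k)=kC_1-D(P_{Y_1^k}\|q^{\otimes k}).
\]

Let $F\in\{\pm1\}$ and $X_1^k$ be independent and uniform, and put $B=F\prod_i(-1)^{X_{1i}}$. Given $(F,X_1^k)$, let $X_c^k$ be i.i.d.\ $\mathrm{Bernoulli}(p^*+\delta B)$. Code over blocks of length $k$: index random $X_1^k$-words by $W_1$ and random $F$-words by $W_2$, and draw a relay word conditionally for each pair. Destination 2 decodes $W_2$, treating the rest as noise. Destination 1 knows $Y_2$, so it does the same and then decodes $W_1$. This achieves $kR_2=I(F;Y_2^k)$ and $kR_1=I(X^k;Y_1^k|F)$, and so
\begin{equation}\label{eq:gain}
k(R_1+2R_2-C_1)=2I(F;Y_2^k)-I(F;Y_1^k)-D(P_{Y_1^k}\|q^{\otimes k}).
\end{equation}

Fix $k$ and let $\delta\to0$. The sign $B$ is uniform and independent of $X_1^k$. Hence $P_{Y_1^k}=q^{\otimes k}+O(\delta^2)$, and the divergence is $O(\delta^4)$.

An output word with an erasure is equally likely under both values of $F$, as one sees by flipping $F$ together with an erased $X_{1i}$. A word $y$ without erasures has conditional probability $P_0(y)(1\pm\delta Z(y)+O(\delta^2))$, with opposite signs for the two values of $F$, where $P_0$ is the law at $\delta=0$. Such a word contributes $\frac12\delta^2P_0(y)Z(y)^2+O(\delta^3)$ to the mutual information with $F$.

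Evaluate all functions at $p^*$ and put $z(c)=f_c'/f_c$. Under the law $f_c/\pi$ on $c\in\{0,1\}$, $z$ has mean $\nu=\pi'/\pi=-\eta/\pi\ne0$ and a finite variance $v$. For $Y_2^k$ we have $Z=k\nu$, and for $Y_1^k$ we have $Z=\sum_iz(X_{ci})$. Therefore
\[
I(F;Y_2^k)=\tfrac12\delta^2\pi^kk^2\nu^2+O(\delta^3),\qquad
I(F;Y_1^k)=\tfrac12\delta^2\pi^k(k^2\nu^2+kv)+O(\delta^3).
\]
The right side of \eqref{eq:gain} equals $\frac12\delta^2\pi^kk(k\nu^2-v)+O(\delta^3)$. It is positive for $k>v/\nu^2$ and small $\delta>0$.

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Given $X_j$, the output $Y_\jb'$ is a degraded version of $Y_j'$. Also $Y_2''$ is a degraded version of $Y_1''$. So the sources' band is of type 0, the relay's band is of type 1, and \eqref{eq:cond} holds wherever these types require it, for every input law.

\emph{Converse.} Steps 1--5 of Appendix~\ref{app:outer} do not use finiteness of the alphabets. They give $R_j\le a_j+\epsilon$ and $R_1+R_2\le\min\{s_1,s_2+p_1\}+2\epsilon$. Since $0\le p_1\le\Cg(|g_1|^2)$, we can write $p_1=I(X_c;Y_1''|U,Q)=\Cg(\alpha|g_1|^2)$ with $\alpha\in[0,1]$. As in \cite{Berg}, the conditional entropy power inequality gives $I(X_c;Y_2''|U,Q)\ge\Cg(\alpha|g_2|^2)$. Hence $I(U;Y_2''|Q)\le b_\alpha$. The other terms in $a_j$ and $s_j$ are bounded by the Gaussian maximum entropy principle, using the independence of $X_1$ and $X_2$ given $Q$. This yields the four inequalities up to $2\epsilon$. Let $\epsilon\to0$ along a subsequence on which $\alpha$ converges.

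\emph{Achievability.} Take $X_1,X_2,U,U'$ independent, Gaussian and of unit power, and let $X_c=\sqrt{1-\alpha}\,U+\sqrt\alpha\,U'$. The scheme of Corollary~\ref{cor:one} extends to these inputs by the usual quantization argument \cite[Ch.~3]{NIT}. The first four bounds of \eqref{eq:five} become those of the theorem. Since $\Cg(x)-\Cg(\alpha x)$ is nondecreasing in $x$,
\[
a_2+p_1=\Cg(|h_{22}|^2)+b_\alpha+\Cg(\alpha|g_1|^2)\le\Cg(|h_{12}|^2)+\Cg(|g_1|^2)=c_1 .
\]
The bound on $R_1+2R_2$ therefore follows from $R_2\le a_2$ and $R_1+R_2\le s_2+p_1$.

\end{document}
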